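# Sparse solutions of well-conditioned LCPs in strongly polynomial expected time with Lemke's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Linear Complementarity Problems (LCPs) of order $n$ that have a solution with at most $s$ positive components. We assume that the principal submatrices of order at most $26\kappa^2s$ are **P**-matrices with a common condition number bound $\kappa$. Nothing is assumed about larger principal submatrices. For fixed $\kappa$, we show that Lemke's Algorithm (Scheme 1), with a covering vector drawn from one explicit distribution, computes the sparse solution in an expected $O(sn)$ pivots. If the matrix is symmetric, the expectation is $O(s^{5/2}\log^2 2s)$, independently of $n$ and of the constant vector. If in addition the solution has zero slack, the expectation is $O(s^{3/2})$, and for our distribution this order is exact. Under a restricted isometry assumption, the last two bounds carry over to a randomly weighted homotopy method for the Lasso and for noiseless sparse recovery, respectively.

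**Mathematics Subject Classification** 90C33

## 1 Introduction

Lemke's Scheme 1 [12], abbreviated LS1, can take exponentially many pivots on the Linear Complementarity Problem

$$0\le z\ \perp\ q+Mz\ge 0, \tag{1}$$

even if $M$ is triangular with positive diagonal [16] or symmetric positive definite [9]. On the other hand, at most $n+1$ pivots are needed when the covering vector is an $n$-step vector [19] or an extended $n$-step vector [4]. Adler, Cottle and Pang [1] sought a version of this theory in which the work is governed by the sparsity of the solution. They defined a class $\mathcal{SP}$ of matrices having an *extended $s$-step vector*, with which LS1 finds a solution with at most $s$ positive components in at most $s+1$ pivots. As they point out, their conditions are restrictive. For $s<n$ they exclude all **P**-matrices, and for $3\le s<n$ examples are hard to identify.

The same question arises in sparse regression, where LS1 is known as the homotopy or LARS–Lasso method [8,17]. The number of steps is observed to be roughly linear in the sparsity [7,18], although it is exponential in the worst case [14]. Donoho and Tsaig [7] proved termination in $s$ steps under an incoherence condition, which for wide design matrices requires on the order of $s^2$ rows. Restricted isometry can be had with $O(s\log(2n/s))$ rows [10] and keeps the solutions along the path sparse [2,20]. A sparse path, however, could still visit a very large number of supports. The smoothed bound of Li and Singer [13] perturbs the design matrix and depends on its dimensions.

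We show that a random covering vector makes the path short as well as sparse. Let $M$ belong to the class $\mathcal W(s,\kappa)$ of Sect. 2, which constrains only principal submatrices of order $O(\kappa^2s)$. Let (1) have a solution $z^*$ with at most $s$ positive components. Then LS1 computes $z^*$ exactly, with the following expected numbers of pivots.

| Further assumptions | Expected pivots | Result |
|---|---|---|
| $M$ symmetric and $q+Mz^*=0$ | $O(\kappa^2s^{3/2})$ | Theorem 4 |
| $M$ symmetric | $O(\kappa^7s^{5/2}\log^2(2\kappa s))$ | Theorem 8 |
| none | $O(\kappa^3sn)$ | Theorem 9 |

The data are not perturbed, and the algorithm needs to know neither $s$ nor $\kappa$. Theorem 7 shows that, for our distribution, the exponent $3/2$ cannot be lowered for any $\kappa>1$. To our knowledge, these results give the first bounds polynomial in the sparsity alone for an exact homotopy under restricted isometry (Corollary 10). Our subject is the pivot path; sparse recovery by other methods is well understood under such hypotheses [10,20,21].

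The closest analytical precedents concern the shadow simplex method [3,6,11]. Dadush and Hähnle [6] show that a random ray crosses an expected $O(n/\theta)$ boundaries of a partition into $\theta$-wide cones each time its parameter is halved. They reach the end of the ray by recursion on a face. Our bounds cover the whole ray without recursion, and in the symmetric case they do not involve $n$. The conditioning argument in Lemma 3 is related to the use of exponentially distributed right-hand sides by Kelner and Spielman [11]. The sparsity estimate in Lemma 2 adapts a standard Lasso argument [2,20]. Random penalty weights were used for a statistical purpose in [15].

**Terminology and notation**

We use the notation of [5] for submatrices and write $(q,M)$ for the LCP (1). The support of $x$ is $\sigma(x)$, and $\bar\alpha$ is the complement of $\alpha$ in $\{1,\dots,n\}$. We write $x^+$ and $x^-$ for positive and negative parts, $e$ for a vector of ones, and $\mathbf 1[\cdot]$ for an indicator. Unmarked norms are Euclidean or spectral. The constants in $O(\cdot)$ are absolute unless $\kappa$ is said to be fixed.

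With covering vector $d>0$ and artificial variable $t$, LS1 follows a path of solutions of

$$w=q+td+Mz,\qquad w,z\ge0,\quad t\ge 0,\qquad z^{\mathrm T}w=0. \tag{2}$$

As usual, $t$ leaves the basis whenever it is eligible to do so. The number of pivots is denoted by $\Pi$. We call $d$ *generic* if it lies in no proper subspace spanned by columns of $[\,I\ \ M\ \ q\,]$. Almost every $d$ is generic.

## 2 A new matrix class $\mathcal W(s,\kappa)$

Let $s$ be a positive integer and let $\kappa\ge1$. We say that $M\in\mathcal W(s,\kappa)$ if there is a $\mu>0$ such that, for all $\alpha$ with $|\alpha|\le26\kappa^2s$ and all $x\in\mathbb R^\alpha$,

(a1) $\sum_{i\in\alpha}\big(x_i(M_{\alpha\alpha}x)_i\big)^+\ge\mu\|x\|^2$,

(a2) $\|M_{\alpha\alpha}x\|\le\kappa\mu\|x\|$.

Condition (a1) quantifies the fact that a matrix is of class **P** if and only if it reverses the sign of no nonzero vector [5]. For symmetric $M$, the two conditions say exactly that the eigenvalues of these submatrices lie in $[\mu,\kappa\mu]$; to see this, apply (a1) to an eigenvector.

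The components of the covering vector are independent, and **each $d_i$ is the minimum of four independent uniform random variables on $[1,2]$**. Thus $\Pr(d_i>u)=(2-u)^4$ on $[1,2]$. Denote the density by $f$. Define the hazard rate by $\rho(u)=4/(2-u)$ on $[1,2)$ and $\rho(u)=0$ elsewhere. Then

$$f(u)=\rho(u)\Pr(d_i>u),\qquad \mathbb E\,\rho(d_i)^p=\frac{4^{p+1}}{4-p}\le256\quad(p=1,2,3). \tag{3}$$

Throughout, $M\in\mathcal W(s,\kappa)$ and $z^*$ is a solution of $(q,M)$ whose support $S$ has at most $s$ elements. We put $w^*=q+Mz^*$ and $m=4\kappa^2s$. We may assume $q\not\ge0$, since otherwise $z^*=0$ by (a1) and no pivot is needed. Multiplying $M$ by a positive scalar does not change the pivots, so we take $\mu=1$.

**Lemma 1** *Let $|\sigma(x)|\le9\kappa^2s$. Then $\|(Mx)_T\|\le\kappa\|x\|$ whenever $|T|\le17\kappa^2s$. If $\eta>0$ and $\eta\ge\|x\|/(4\sqrt s)$, then*

$$|\{i:|(Mx)_i|\ge\eta\}|\le\kappa^2\|x\|^2/\eta^2\le16\kappa^2s.$$

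*Proof* The first assertion is (a2) for $\alpha=T\cup\sigma(x)$. If the second failed, a set $T$ of $\lfloor\kappa^2\|x\|^2/\eta^2\rfloor+1$ such indices would contradict the first. □

For a solution of (2) with $t>0$, we use the variables

$$\tau=1/t,\qquad v=\tau(z-z^*),\qquad g=-\tau(q+Mz)=-Mv-\tau w^*.$$

Since $\tau w=d-g$, we have $g\le d$, with $g_i=d_i$ exactly when $w_i=0$. We call $R=\{i:g_i\ge1\}$ the set of indices *at risk*.

**Lemma 2** *Let $d\in[1,2]^n$ be generic. For each $t\ge0$, the system (2) has exactly one solution with $|\sigma(z)|\le m$. LS1 traces these solutions as $t$ decreases and ends at $z^*$. For $t>0$ they satisfy*

$$\|v\|\le2\sqrt s,\qquad v^{\mathrm T}Mv\le-d^{\mathrm T}v\le4s,\qquad \{i:w_i=0\}\subseteq R,\qquad |R|\le m. \tag{4}$$

*Proof* The matrix $M$ reverses the sign of the difference of two solutions having the same $t$. Uniqueness therefore follows from (a1).

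Consider a solution with $t>0$ and $|\sigma(z)|\le m$. The inequalities $(z_i-z_i^*)(w_i-w_i^*)\le0$ read $v_i(Mv)_i\le-d_iv_i$. As $v_i\ge0$ for $i\notin S$, condition (a1) gives

$$\|v\|^2\le\sum_{i\in S}d_iv_i^-\le2\sqrt s\,\|v\|.$$

The first two assertions of (4) follow. The third holds because $d\ge e$. For $i\in R$ we have $(Mv)_i\le-1$, so Lemma 1 gives the fourth.

By genericity, $(w,z)$ has at least $n-1$ nonzero components whenever $t>0$. Hence LS1 meets no ties at positive $t$. It starts with $z=0$ and $t$ large. Suppose it has reached a point with $t>0$, support $\alpha$ of size at most $m$, and $z_i=w_i=0$. By (4), $\beta=\alpha\cup\{i\}$ also has size at most $m$, so $M_{\beta\beta}\in\mathbf P$. The basic solutions of $(q+td,M)$ for $\alpha$ and $\beta$ satisfy

$$z_i^{\beta}(t)=-\frac{\det M_{\alpha\alpha}}{\det M_{\beta\beta}}\,w_i^{\alpha}(t).$$

These two bases are thus feasible on opposite sides of the current value of $t$. LS1 passes from one to the other, so $t$ continues to decrease and the support remains of size at most $m$. Each basis is feasible on an interval and is used only once. By induction the algorithm reaches $t=0$, where uniqueness gives $z=z^*$. □

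We now regard $v$, $g$, $R$ and $\alpha=\sigma(z)$ as functions of $\tau$. The first two are continuous and piecewise affine, and $v(0)=0$. A dot denotes differentiation in $\tau$. Since $v_i=-\tau z_i^*$ off $\alpha$ and $g_i=d_i$ on $\alpha$, between pivots we have

$$\dot v_{\bar\alpha}=-z^*_{\bar\alpha},\qquad (M\dot v)_\alpha=-w^*_\alpha,\qquad \dot g=-M\dot v-w^*. \tag{5}$$

For an interval $\mathcal T$, let $R(\mathcal T)$ be the union of the sets $R(\tau)$, $\tau\in\mathcal T$. The next lemma expresses the expected number of pivots as a weighted length of the curve $g$.

**Lemma 3** *We have*

$$\mathbb E\,\Pi=1+\mathbb E\int_0^\infty\sum_{i\notin\alpha(\tau)}\rho(g_i)\,|\dot g_i|\,d\tau. \tag{6}$$

*Moreover, for every nonrandom interval or point $\mathcal T$ and for $p=1,2,3$,*

$$\mathbb E\sum_{i\in R(\mathcal T)}\rho(d_i)^p\le256\,\mathbb E\,|R(\mathcal T)|. \tag{7}$$

*Proof* Fix $\beta$ with $|\beta|\le m$ and an index $i\notin\beta$. Condition on all components of $d$ other than $d_i$. For the basic solution belonging to $\beta$,

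$$g_i^\beta(\tau)=-\tau q_i+M_{i\beta}M_{\beta\beta}^{-1}(\tau q_\beta+d_\beta).$$

Let $\mathcal A$ be the interval of $\tau>0$ on which all basic variables other than $w_i$ are positive. Neither $\mathcal A$ nor the affine function $g_i^\beta$ depends on $d_i$.

By Lemma 2, the pivots other than the last correspond one-to-one, almost surely, to the pairs $(\beta,i)$ for which $d_i\in g_i^\beta(\mathcal A)$. The conditional probability of this event is

$$\int_{\mathcal A}f(g_i^\beta)\,|\dot g_i^\beta|\,d\tau=\int_{\mathcal A}\Pr(d_i>g_i^\beta)\,\rho(g_i^\beta)\,|\dot g_i^\beta|\,d\tau .$$

The conditions $\tau\in\mathcal A$ and $d_i>g_i^\beta(\tau)$ say that the basis $\beta$ is strictly feasible at $\tau$. By uniqueness, this means that $\tau$ is not a breakpoint and $\alpha(\tau)=\beta$. Taking expectations and summing over $(\beta,i)$ gives (6).

If $g_i(\tau)<1$, then $z_i=0$ and the same $z$ solves (2) for every other value of $d_i\in[1,2]$. By uniqueness, the event $i\notin R(\mathcal T)$ is therefore determined, up to a null set, by the other components of $d$. Independence and (3) give (7). □

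Put $Y(\tau)=\big(\sum_{i\in R(\tau)}\rho(d_i)^2\big)^{1/2}$. Since $g\le d$ and $\rho$ increases on $[1,2)$, (6) and the Cauchy–Schwarz inequality yield

$$\mathbb E\,\Pi\le1+\mathbb E\int_0^\infty Y\,\|\dot g_R\|\,d\tau. \tag{8}$$

At each fixed $\tau$, we have $Y^3\le\sqrt m\sum_{i\in R}\rho(d_i)^3$. Hence (7) gives

$$\mathbb E\,Y\le16\sqrt m,\qquad \mathbb E\,Y^3\le256\,m^{3/2}. \tag{9}$$

Our first theorem uses two further conditions:

(c1) $M$ is symmetric;

(c2) $w^*=0$.

Both hold when a nonnegative sparse vector is to be recovered from $b=Az^*$ by least squares, where $M=A^{\mathrm T}A$ and $q=-A^{\mathrm T}b$.

**Theorem 4** *Let $M\in\mathcal W(s,\kappa)$, and let $(q,M)$ have a solution $z^*$ with at most $s$ positive components. Under (c1) and (c2), LS1 with the random covering vector computes $z^*$, and $\mathbb E\,\Pi=O(\kappa^2s^{3/2})$.*

*Proof* Let $h=\tau\|z^*_{\bar\alpha}\|$ and $T=R\cup S$. The Schur complement $C$ of $M_{\alpha\alpha}$ in $M_{TT}$ has its eigenvalues in $[1,\kappa]$. By (5), $(M\dot v)_\alpha=0$ and $(M\dot v)_{T\setminus\alpha}=-Cz^*_{T\setminus\alpha}$. Therefore

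$$\|\dot g_R\|\le\kappa h/\tau,\qquad \dot v^{\mathrm T}M\dot v\ge h^2/\tau^2. \tag{10}$$

Because $M\dot v$ vanishes on $\alpha$ and $v=\tau\dot v$ off $\alpha$,

$$\frac{d}{d\tau}\,\tfrac12v^{\mathrm T}Mv=v^{\mathrm T}M\dot v=\tau\,\dot v^{\mathrm T}M\dot v.$$

Integrating, and using (4) and (10), we obtain

$$\int_0^\infty h^2\,\frac{d\tau}{\tau}\le2s. \tag{11}$$

The function $K(\tau)=\sum_{j\in S}\min\{\tau z_j^*,\,1/(\tau z_j^*)\}$ is not random and satisfies $\int_0^\infty K\,d\tau/\tau\le2s$. We claim that

$$Yh\le\sqrt m\,h^2+(Y+Y^3/m)K. \tag{12}$$

If $\tau z_j^*\le1$ for all $j\notin\alpha$, then $h\le K$ and (12) holds. Otherwise $h\ge\tau z_j^*>1$ for some $j$, so $1/h\le K$. In that case either $Y\le\sqrt m\,h$, which gives $Yh\le\sqrt m\,h^2$, or $h^2<Y^2/m$, which gives $Yh\le Y^3/(mh)\le Y^3K/m$. This proves the claim.

Combining (8)–(12) gives $\mathbb E\,\Pi\le1+2\kappa s\sqrt m\,(1+16+256)$. □

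*Remark 5* Theorem 4 and its later variants need only finitely many random bits. The pivots are determined by the signs of the fewer than $4^{n+1}$ maximal minors of $[\,I\ \ M\ \ d\ \ q\,]$. Each minor is constant or linear in $d$. As $f\le4$, a nonzero linear form has a zero within $\ell_\infty$-distance $\delta$ of $d$ with probability at most $8n\delta$. Rounding each $d_i$ to $O(n)$ bits thus changes the run with probability at most $4^{-n}$.

If a tie occurs at positive $t$, draw $d$ again. A run makes at most $2^n+1$ pivots before it ends or meets such a tie, so the expected bounds retain their order. All tableau entries are ratios of minors. For fixed $\kappa$, the algorithm therefore runs in strongly polynomial expected time.

*Remark 6* The LCP may have other solutions. By (a1), each has more than $26\kappa^2s-s$ positive components. In the terminology of [1], they are elusive for every generic $d\in[1,2]^n$.

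## 3 Discussion with examples

Every **P**-matrix belongs to $\mathcal W(n,\kappa)$ for some $\kappa$, by compactness. The classes also contain matrices of low rank. If $A$ has $n$ columns, independent standard Gaussian entries, and at least a suitable constant times $s\log(2n/s)$ rows, then $A^{\mathrm T}A\in\mathcal W(s,2)$ with high probability [10, Chap. 9].

For the next two examples, $\nu$ is a power of two and $H$ is the orthogonal Sylvester–Hadamard matrix of order $\nu$. Its entries are $\pm\nu^{-1/2}$, and at least half of those in each row and column are positive.

• *Well-conditioned matrices need not belong to $\mathcal{SP}$.* For $0<\varepsilon<1$, the positive definite matrix

$$M=\begin{bmatrix}I&\varepsilon H\\ \varepsilon H^{\mathrm T}&I\end{bmatrix}$$

has condition number $(1+\varepsilon)/(1-\varepsilon)$. Given $d>0$, let $d_i$ be its least component. For large $\nu$ there is a set $\beta$ of $\lfloor\sqrt\nu/\varepsilon\rfloor+1$ indices $j$ with $M_{ij}=\varepsilon/\sqrt\nu$. Then $d_i<M_{i\beta}d_\beta$. For $\alpha=\beta\cup\{i\}$, the $i$th component of $M_{\alpha\alpha}^{-1}d_\alpha$ is therefore negative, and $d$ is not an extended $n$-step vector. Being a **P**-matrix, $M$ has no extended $s$-step vector with $s<n$ either [1, Remark 8].

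• *The exponent $3/2$ is attained.* In the following construction, the components of $z^*$ have widely different magnitudes. Each magnitude causes on the order of $\sqrt s$ pivots among indices outside $S$.

**Theorem 7** *For every $\kappa>1$ there is a $c_\kappa>0$ with the following property. For infinitely many $s$, there are a symmetric positive definite $M$ of condition number at most $\kappa$ and a vector $z^*\ge0$ with $s$ positive components such that, for $q=-Mz^*$ and our random covering vector, $\mathbb E\,\Pi\ge c_\kappa s^{3/2}$.*

*Proof* Choose $\varepsilon\le2^{-11}$ with $1/\varepsilon$ an integer and $(1+2\varepsilon)/(1-2\varepsilon)\le\kappa$. Take disjoint index sets $E=\{1,\dots,2\nu\}$, $P$ and $T$, with $|P|=\nu/\varepsilon^2$ and $|T|=\nu$. Let $M=I+B$, where $B$ is symmetric and its only nonzero blocks are

$$B_{TE}=\varepsilon\,[\,H_{\bullet1},\,-H_{\bullet1},\,\dots,\,H_{\bullet\nu},\,-H_{\bullet\nu}\,],\qquad B_{TP}=ee^{\mathrm T}/|P|$$

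and their transposes. These blocks have norms $\sqrt2\,\varepsilon$ and $\varepsilon$, so $\|B\|\le2\varepsilon$. With $s=|E|+|P|$, set

$$z_l^*=\varepsilon^l\ \ (l\in E),\qquad z^*_P=4s\,e,\qquad z_T^*=0.$$

We do not rescale $M$ here; formulas (5) and (6) hold regardless. The first estimate in (4) becomes $\|v\|\le3\sqrt s$. Hence $P\subseteq\alpha$ for $\tau\ge1$, which we assume from now on.

Let $\gamma=-(Bv)_T$. Complementarity gives

$$v_T=(\gamma-d_T)^+,\qquad v_P=-d_P-B_{PT}v_T,\qquad v_E=\max\{-\tau z_E^*,\,-d_E-B_{ET}v_T\},$$

and $g_T=\min\{\gamma,d_T\}$. In particular, $\|v_T\|\le\|\gamma\|$ and $\|v_E\|\le2\sqrt{2\nu}+\sqrt2\,\varepsilon\|\gamma\|$. If $\bar d$ is the mean of the components of $d_P$, then

$$\|\gamma-\bar de\|=\|B_{TP}B_{PT}v_T-B_{TE}v_E\|\le4\varepsilon\sqrt\nu+3\varepsilon^2\|\gamma\|.$$

It follows that $\|\gamma\|\le3\sqrt\nu$ and then that $\|\gamma-\bar de\|\le5\varepsilon\sqrt\nu$. At most $2500\varepsilon^2\nu\le\nu/64$ components of $\gamma$ therefore differ from $\bar d$ by more than $1/10$.

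We have $\mathbb E\,d_i=6/5$ and $\Pr(d_i>3/2)=1/16$. For large $\nu$, with probability at least $1/2$, both $|\bar d-6/5|\le1/10$ and at least $\nu/32$ components of $d_T$ exceed $3/2$. Fix such a generic $d$. For every $\tau\ge1$, the set $U=\{i\in T:1\le g_i<d_i\}$ then has at least $\nu/64$ elements. It is disjoint from $\alpha$.

Let $k\in E$ be odd and let $1/2\le\tau z_k^*\le1$. If both $k$ and $k+1$ belonged to $\alpha$, adding their equations would give $v_k+v_{k+1}=-d_k-d_{k+1}\le-2$. This contradicts $v\ge-\tau z^*$. Hence the least index $l\in E\setminus\alpha$ satisfies $z_l^*\ge\varepsilon z_k^*$.

Let $y$ be $z^*_{\bar\alpha}$ extended by zeros. Then $\|y\|\le2z_l^*$, and its components other than the $l$th have norm at most $2\varepsilon z_l^*$. By (5), $\dot v=x-y$, where $x$ is supported on $\alpha$ and $M_{\alpha\alpha}x_\alpha=(By)_\alpha$. Thus $\|x\|\le3\varepsilon\|y\|$. The vector $\dot g_U=(By-Bx)_U$ consequently differs from $z_l^*B_{Ul}$ by at most $16\varepsilon^2z_l^*$ in norm, and

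$$\|\dot g_U\|_1\ge z_l^*\left(\frac{\varepsilon|U|}{\sqrt\nu}-16\varepsilon^2\sqrt\nu\right)\ge\frac{\varepsilon^2\sqrt\nu}{128}\,z_k^*.$$

The $\nu$ intervals $1/2\le\tau z_k^*\le1$ are disjoint, and $\rho(g_i)\ge4$ for $i\in U$. Formula (6) now gives $\mathbb E\,\Pi\ge\varepsilon^2\nu^{3/2}/128$. Since $s=(2+\varepsilon^{-2})\nu$, the theorem follows. □

## 4 Relaxing condition (c2)

When $w^*\ne0$, its components can have $n-s$ different orders of magnitude, and each might cause pivots. We show that symmetry prevents most of these indices from ever being at risk.

**Theorem 8** *Let $M\in\mathcal W(s,\kappa)$ be symmetric, and let $(q,M)$ have a solution $z^*$ with at most $s$ positive components. Then LS1 with the random covering vector computes $z^*$, and*

$$\mathbb E\,\Pi=O\big(\kappa^7s^{5/2}\log^2(2\kappa s)\big).$$

*Proof* Steps 1–4 hold for each generic $d\in[1,2]^n$.

*Step 1: identities along the path.* Put

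$$\omega=\tau w=d+\tau w^*+Mv,\qquad a=\omega^{\mathrm T}z^*\ge0,\qquad c=v^{\mathrm T}w^*\ge0.$$

Define $F_\tau(x)=\frac12x^{\mathrm T}Mx+(d+\tau w^*)^{\mathrm T}x$ and $V(\tau)=F_\tau(v(\tau))$. Complementarity reads $(v+\tau z^*)^{\mathrm T}\omega=0$. With (4), it gives

$$v^{\mathrm T}Mv+\tau(a+c)=-d^{\mathrm T}v\le4s,\qquad V=-\tfrac12v^{\mathrm T}Mv-\tau a\in[-4s,0]. \tag{13}$$

The vector $\dot v+z^*$ is supported on $\alpha$, where $\omega$ and $\dot\omega$ vanish. Its orthogonality to these two vectors yields

$$\dot V=c-a,\qquad \dot a+\dot c=-\dot v^{\mathrm T}M\dot v. \tag{14}$$

*Step 2: division into periods.* The nonrandom function

$$\Phi(\tau)=\sum_{j\in S}z_j^*\,\mathbf 1[\tau z_j^*\le2\sqrt s]$$

has integral at most $2s^{3/2}$. Divide $(0,\infty)$ into at most $s$ nonrandom intervals, on each of which $\int\Phi\le2\sqrt s$. Fix one such period $\mathcal T$.

For $j\in S$, Lemma 1 gives $\omega_j\le2+2\kappa\sqrt s\le4\kappa\sqrt s$. If $\omega_j>0$, then $\tau z_j^*=|v_j|\le2\sqrt s$. Hence $a\le4\kappa\sqrt s\,\Phi$ and $\int_{\mathcal T}a\le8\kappa s$. Integration by parts, with (13) and (14), gives

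$$\int_{\mathcal T}\tau\|\dot v\|^2\,d\tau\le-\int_{\mathcal T}\tau(\dot a+\dot c)\,d\tau\le4s+\int_{\mathcal T}(\dot V+2a)\,d\tau\le24\kappa s. \tag{15}$$

Let $\Omega(\tau)=V(\tau)+4\kappa\sqrt s\int_0^\tau\Phi$. We claim that, for $\tau_1<\tau_2$,

$$\tfrac12\|v(\tau_2)-v(\tau_1)\|^2\le\Omega(\tau_2)-\Omega(\tau_1). \tag{16}$$

Since $c\ge0$, we have $F_{\tau_1}(v(\tau_2))\le V(\tau_2)$. Expand $F_{\tau_1}$ about $v(\tau_1)$, where its gradient is $\omega(\tau_1)$. The difference $v(\tau_2)-v(\tau_1)$ has at most $9\kappa^2s$ nonzero components, so the eigenvalue bound and complementarity give

$$\tfrac12\|v(\tau_2)-v(\tau_1)\|^2\le V(\tau_2)-V(\tau_1)-\omega(\tau_1)^{\mathrm T}\big(v(\tau_2)+\tau_1z^*\big).$$

Indices outside $S$ make a nonpositive contribution to the last term, including its minus sign. For $j\in S$,

$$-v_j(\tau_2)-\tau_1z_j^*\le\min\{\tau_2z_j^*,2\sqrt s\}-\tau_1z_j^*\le\int_{\tau_1}^{\tau_2}z_j^*\,\mathbf 1[\tau z_j^*\le2\sqrt s]\,d\tau.$$

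Together with $0\le\omega_j\le4\kappa\sqrt s$, this proves (16).

*Step 3: few indices are at risk during a period.* The function $\Omega$ is continuous and, by (16), nondecreasing. Its increase $W$ over $\mathcal T$ is at most $12\kappa s$. For large $\tau$, both $v$ and $V$ are affine and bounded, hence constant, and $\Phi=0$. We may thus parametrize $v$ on the closure of $\mathcal T$ by the increase $y\in[0,W]$ of $\Omega$. Writing $v[y]$ for this parametrization, we have

$$\|v[y]-v[y']\|^2\le2|y-y'|.$$

We use the dyadic decomposition from the proof of the Rademacher–Menshov inequality. Put $\delta_l=2^{-l}s/32$ and $\eta_l=2^{-l/2}/16$. Let $\ell=O(\log(2\kappa s))$ be the least positive integer with $\kappa\sqrt{2\delta_\ell}\le1/6$.

For $1\le l\le\ell$, consider the increments $x=v[k\delta_l]-v[(k-1)\delta_l]$ with $1\le k\le W/\delta_l$. Each has norm at most $\sqrt{2\delta_l}=4\sqrt s\,\eta_l$. By Lemma 1, the components of $Mx$ of absolute value at least $\eta_l$ have squares summing to at most $2\kappa^2\delta_l$. Let $u^l_i$ be the maximum of

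$$|(Mx)_i|\,\mathbf 1\big[\,|(Mx)_i|\ge\eta_l\,\big]$$

over these increments, or zero if there are none. Then $\|u^l\|^2\le2\kappa^2W$.

Given $y$, round it down to a multiple of each of $\delta_0,\dots,\delta_\ell$, and let $y_0$ be the first of these values. Consecutive values are equal or are the ends of one of the increments above. Since $\sum_{l\ge1}\eta_l<1/6$,

$$|(Mv[y])_i|\le|(Mv[y_0])_i|+\tfrac16+\sum_{l=1}^\ell u^l_i+\tfrac16.$$

If $i\in R(\mathcal T)$, the left side is at least 1 for some $y$. So either $|(Mv[y_0])_i|\ge1/2$ for one of at most $385\kappa$ values of $y_0$, or $\sum_lu^l_i\ge1/6$. Lemma 1 allows at most $16\kappa^2s$ indices of the first kind for each $y_0$. There are at most $36\|\sum_lu^l\|^2\le72\kappa^2W\ell^2$ of the second kind. Thus

$$|R(\mathcal T)|=O(\kappa^3s\ell^2). \tag{17}$$

*Step 4: the length of $v$ during a period.* By (a1), (5) and Lemma 1,

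$$\|\dot v\|^2\le\sum_i|\dot v_i(M\dot v)_i|\le\big(\kappa\|z^*_{\bar\alpha}\|+\|w^*_\alpha\|\big)\|\dot v\|. \tag{18}$$

Let $h=\tau(\|z^*_{\bar\alpha}\|+\|w^*_\alpha\|)$. Then $\tau\|\dot v\|\le\kappa h$ by (18), and $h\le2\kappa\tau\|\dot v\|$ by (5). In view of (15), $\int_{\mathcal T}h^2\,d\tau/\tau\le96\kappa^3s$.

Put $\xi=z^*+w^*$. Considering the cases $h\ge1/\ell$ and $h<1/\ell$, and recalling that $\alpha\subseteq R(\mathcal T)$, we find

$$h\le\ell h^2+\sum_{j\in S\cup R(\mathcal T)}\tau\xi_j\,\mathbf 1[\tau\xi_j\le1/\ell].$$

Consequently

$$\int_{\mathcal T}\|\dot v\|\,d\tau\le\kappa\left(96\kappa^3s\ell+\frac{s+|R(\mathcal T)|}{\ell}\right)=O(\kappa^4s\ell). \tag{19}$$

*Step 5: counting the pivots.* The function $\max\{g_i,1\}$ takes values in $[1,2]$. Its total variation is therefore at most 1 plus twice its upward variation. Since $w^*\ge0$, (5) bounds the upward variation on $\mathcal T$ by $\int_{\mathcal T}\mathbf 1[i\in R]\,|(M\dot v)_i|\,d\tau$. Using $\|(M\dot v)_R\|\le\kappa\|\dot v\|$, we see that the part of the integral in (6) belonging to $\mathcal T$ is at most

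$$\sum_{i\in R(\mathcal T)}\rho(d_i)+2\kappa\Big(\sum_{i\in R(\mathcal T)}\rho(d_i)^2\Big)^{1/2}\int_{\mathcal T}\|\dot v\|\,d\tau.$$

By (7), (17) and (19), its expectation is $O(\kappa^7s^{3/2}\ell^2)$. There are at most $s$ periods, and the theorem follows. □

## 5 Relaxing condition (c1)

Without symmetry the energy estimates (11) and (15) are not available, but Lemmas 1–3 remain valid. They give a strongly polynomial bound for fixed $\kappa$. This bound is nearly linear in $s$ when the solution involves few orders of magnitude.

For $x\ge0$, let $\Lambda(x)$ be the least number of intervals of the form $[a,2a]$ that cover the positive components of $x$. This number is unchanged when $x$ is multiplied by a positive scalar.

**Theorem 9** *Let $M\in\mathcal W(s,\kappa)$, and let $(q,M)$ have a solution $z^*$ with at most $s$ positive components. Then LS1 with the random covering vector computes $z^*$, and*

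$$\mathbb E\,\Pi=O\Big(\kappa^3s\,\min\big\{n,\ (\Lambda(z^*)+\Lambda(w^*))\log(2\kappa s)\big\}\Big).$$

*Proof* Inequality (18) does not use symmetry. With (5) and $\alpha\subseteq R$, it gives

$$\|\dot g_R\|\le\kappa\|\dot v\|+\|w_R^*\|\le\kappa^2\|z^*_{S\setminus\alpha}\|+2\kappa\|w^*_R\|.$$

Here $\tau\|z^*_{S\setminus\alpha}\|\le\|v\|\le2\sqrt s$. For $i\in R$ we have $\tau w_i^*\le|(Mv)_i|$, so $\tau\|w_R^*\|\le2\kappa\sqrt s$.

For $x\ge0$ and $b>0$, define the nonrandom function

$$\Psi_{x,b}(\tau)=\max\{\|x_T\|:\ |T|\le m,\ \tau\|x_T\|\le b\}.$$

By (8) and (9),

$$\mathbb E\,\Pi\le1+16\sqrt m\int_0^\infty\big(\kappa^2\Psi_{z^*,2\sqrt s}+2\kappa\Psi_{w^*,2\kappa\sqrt s}\big)\,d\tau. \tag{20}$$

We bound the integral of $\Psi_{x,b}$ in two ways. First, $\Psi_{x,b}\le\sum_jx_j\mathbf 1[\tau x_j\le b]$, so the integral is at most $b\,|\sigma(x)|$. Second, the components lying in $[a,2a]$ contribute at most $\min\{2a\sqrt m,\,b/\tau\}$ for $\tau\le b/a$, and nothing afterwards. The integral is thus also at most $b\,\Lambda(x)(1+\ln(2\sqrt m))$. Substituting in (20) and using $|\sigma(z^*)|+|\sigma(w^*)|\le n$ completes the proof. □

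Taking $s=n$, we obtain an expected $O(\kappa^3n^2)$ pivots for every $q$ whenever $M\in\mathcal W(n,\kappa)$. This includes the first matrix of Sect. 3, which lies outside $\mathcal{SP}$.

**Further examples**

Given a matrix $A$ with $n$ columns, a vector $b$ and a scalar $\lambda\ge0$, consider

$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1+t\sum_{j=1}^n\big(d_j^{(1)}x_j^++d_j^{(2)}x_j^-\big). \tag{21}$$

The $2n$ weights are drawn independently from our distribution. The homotopy method follows the solution of (21) as $t$ decreases to zero, where (21) is the ordinary Lasso.

**Corollary 10** *Suppose that $\|x\|^2\le\|Ax\|^2\le\kappa\|x\|^2$ whenever $|\sigma(x)|\le104\kappa^2s$. Suppose also that (21) with $t=0$ has a minimizer $x^*$ with $|\sigma(x^*)|\le s$. Then the homotopy method reaches $x^*$ in an expected $O(\kappa^7s^{5/2}\log^2(2\kappa s))$ steps. If $\lambda=0$ and $b=Ax^*$, the expected number of steps is $O(\kappa^2s^{3/2})$.*

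*Proof* With $G=A^{\mathrm T}A$, let

$$M=\begin{bmatrix}G&I-G\\ I-G&G\end{bmatrix},\qquad q=\begin{pmatrix}\lambda e-A^{\mathrm T}b\\ \lambda e+A^{\mathrm T}b\end{pmatrix}.$$

The principal submatrix of $M$ on two copies of a set $T$ has as eigenvalues 1 and the eigenvalues of $2G_{TT}-I$. Hence $M\in\mathcal W(s,2\kappa)$.

In (2) we have

$$w^{(1)}+w^{(2)}=2\lambda e+t(d^{(1)}+d^{(2)})+z^{(1)}+z^{(2)},$$

so $z_j^{(1)}z_j^{(2)}=0$ for all $j$. Put $x=z^{(1)}-z^{(2)}$. The vectors $w^{(1)}-z^{(2)}$ and $w^{(2)}-z^{(1)}$ are the slacks in the optimality conditions of (21) at $x$. The displayed identity shows that they are nonnegative, and they are complementary to $x^+$ and $x^-$. Conversely, every minimizer $x$ gives the solution $z=(x^+,x^-)$ of (2). Thus LS1 is the homotopy method, and Theorem 8 gives the first bound.

Now let $\lambda=0$ and $b=Ax^*$. Put $u=\tau(x-x^*)=v^{(1)}-v^{(2)}$ and $\beta=\sigma(x)$. Then

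$$g^{(1)}=-Gu-\tau z^{(2)},\qquad g^{(2)}=Gu-\tau z^{(1)}.$$

Since $g^{(1)}+g^{(2)}\le0$, at most one copy of each $j$ is at risk. When one is, the other copy is outside $\alpha$. The components of $\dot g_R$ are therefore, up to sign, distinct components of $G\dot u$. Moreover,

$$(G\dot u)_\beta=0,\qquad u_{\bar\beta}=-\tau x^*_{\bar\beta},\qquad u^{\mathrm T}Gu\le v^{\mathrm T}Mv+\|v\|^2\le8s.$$

With $G,u,\beta$ in place of $M,v,\alpha$ and $h=\tau\|x^*_{\bar\beta}\|$, the derivations of (10) and (11) apply, with $4s$ on the right of (11). Defining $K$ with $|x_j^*|$ in place of $z_j^*$ gives (12). The second bound now follows from (8) and (9). □

The results have two limitations. The covering vector is drawn independently of $q$, so we do not obtain a single vector that serves all $q$, as the theory in [1] does. Also, Theorem 7 concerns only the distribution used here. We do not know whether another distribution can achieve a nearly linear bound, or whether the exponent $5/2$ in Theorem 8 can be reduced.
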